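# Fourth Powers and Extra Clusters—A Deterministic, Consistent Bicriteria Approximation for k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's consistency axiom asks that a clustering stay the same when its clusters are tightened and moved apart. The $k$-means objective violates it. Cohen-Addad, Kanade and Mallmann-Trenn weakened the axiom and showed that $k$-means obeys the weaker form on balanced, well-separated inputs, but not in general. We keep the original axiom, assume no cluster structure, and allow extra clusters instead.

Partition $n$ points into $K$ parts so as to minimize the sum of the *fourth powers* of the distances inside the parts. This deterministic rule is scale invariant and consistent, and it can output every partition into $K$ parts. We prove that on every Euclidean input, in any dimension, its $k$-means cost is at most $1+\varepsilon$ times the optimal cost with $k$ clusters, once $K$ is a large enough constant times $k(\log n/\log\log n+\varepsilon^{-9})$. In general metrics the factor is $4+\varepsilon$, and squares in place of fourth powers give $2+\varepsilon$ for $k$-median.

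Every other fixed positive exponent needs polynomially many clusters to reach a constant factor for $k$-means. For $2\le k\le\sqrt n$, the overhead $\log n/\log\log n$ is necessary for every rule that reaches a constant factor by minimizing a sum of positive powers, even over a restricted family of partitions. Our results concern exact minimizers and do not give a polynomial-time algorithm.

## 1 Introduction

Kleinberg [12] proved that no clustering function is at once scale invariant, rich and consistent. Scale invariance says that the unit of distance does not matter, and richness says that every partition is a possible output. Consistency says that the output survives any change that only decreases distances inside clusters and only increases distances between them.

The contradiction disappears when the number of clusters is fixed. Single linkage and min-sum clustering then satisfy the axioms, with richness restricted to that number of parts [17]. A second conflict remains: the center-based objectives used in practice, above all $k$-means, are inconsistent even for fixed $k$ [12]. One seems forced to choose between obeying the axioms and having low $k$-means cost.

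Cohen-Addad, Kanade and Mallmann-Trenn [5] addressed this conflict. They choose the number of clusters by the elbow method and demand consistency only when that number is unchanged. Under this *refined* axiom, $k$-means is admissible on inputs whose clusters have nearly equal sizes and satisfy $\alpha$-center proximity with $\alpha>5.3$. They also show that it is inadmissible on general inputs. Their example of a function admissible on all inputs is single linkage, which can be very poor for $k$-means.

This leaves a basic question. Is there a cost function that obeys the axioms on *every* input, and whose minimizer has low $k$-means cost on *every* input?

### 1.1 Our contributions

We answer yes, provided the function may use somewhat more clusters than the solution it competes with. Let $f_{K,p}$ return the partition into $K$ parts that minimizes
$$\sum_{\text{parts }Z}\ \sum_{x,y\in Z}d(x,y)^p .$$
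This is min-sum clustering applied to $d^p$, so it is consistent in Kleinberg's original sense. Our main result (Theorem 3.4) is that on every Euclidean input
$$\mathrm{cost}(f_{K,4})\le(1+\varepsilon)\,\mathrm{OPT}_k\qquad\text{whenever}\qquad K\ge c\,k\Big(\frac{\log n}{\log\log n}+\varepsilon^{-9}\Big).$$
Here cost is the $k$-means cost and $c$ is an absolute constant. Nothing is assumed about dimension, separation or cluster sizes. The same proof gives the factor $4+\varepsilon$ for metric $k$-means and, with $p=2$, the factor $2+\varepsilon$ for metric $k$-median.

**Why fourth powers.** A cluster of $s$ points at typical distance $r$ has $k$-means cost about $sr^2$. Its power sum is about $s^2r^p$. For $p=4$, and for no other exponent, the second quantity is a function of the first, namely its square. So the exponent 4 values large tight clusters and small loose ones as $k$-means does. Any other fixed positive exponent, including the classical choices 1 and 2, needs $n^{\Omega(1)}$ clusters to be within a constant factor of $\mathrm{OPT}_3$ (Theorem 4.1).

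**The number of clusters.** This heuristic fails for clusters with points at many distance scales, and such clusters cause the overhead. One might hope to avoid it by another exponent or by constraints on the partition, since constraints preserve consistency. Theorem 4.2 rules this out. Let $k\ge2$, $N=n/k\ge16$ and $C\ge2$. Among all rules that minimize a sum of positive powers over a fixed family of partitions, the number of clusters needed to guarantee Euclidean $k$-means cost $C\cdot\mathrm{OPT}_k$ is
$$\Theta\Big(k+\frac{k\log N}{\log(C\log N)}\Big).\tag{1}$$
When the optimal clusters have light tails, $2k$ parts already give a constant factor (Proposition B.1).

**What is not proved.** Like [5], we study objective functions and their exact minimizers. Min-sum clustering is NP-hard in general, and we give no efficient consistent algorithm. Our lower bound covers power sums only. Whether some other deterministic consistent function reaches a constant factor with $O(k)$ clusters is left open.

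### 1.2 Related Work

Ben-David and Ackerman [3] avoid Kleinberg's theorem by placing the axioms on quality measures. Their version does not require the optimal clustering to stay the same. Zadeh and Ben-David [17] and Ackerman, Ben-David and Loker [1] classify clustering functions with a fixed number of clusters. The axioms are verified for min-sum in [17], and Proposition 2.4 below is essentially that observation. Kuroda et al. [15] show that hierarchical analogues of the three axioms are compatible.

Work aimed at $k$-means restricts either the inputs, as in [5], or the transformations [14], or both [13]. We restrict neither. We know of no earlier deterministic consistent function with a constant-factor $k$-means guarantee on all Euclidean inputs and $k\cdot\mathrm{polylog}\,n$ clusters. Using extra clusters is standard in approximation algorithms (see e.g. [16]). "Consistent clustering" in the sense of [7] is a different notion, concerned with few changes of centers over time.

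Several of our tools are borrowed. Min-sum is known to be close to a size-weighted $k$-median objective [2]. Decompositions into shells come from coreset constructions [11, 4]. We also use random hyperplanes [9] and farthest-first traversal [10]. The order $\log n/\log\log n$ appears in online facility location, where Fotakis [8] likewise treats isolated groups of optimal centers separately from the others. Proposition B.2 adapts an argument of Feldman, Schmidt and Sohler [6].

**Organization of the paper:** Section 2 verifies the axioms. Section 3 proves the approximation guarantee and Section 4 the lower bounds. Two deferred proofs are in Appendix A, and two applications are in Appendix B.

**Preliminaries.** A *dissimilarity* on $[n]$ is a symmetric function $d\ge0$ with $d(x,x)=0$. The axioms refer to arbitrary dissimilarities. The approximation results refer to one of three settings.

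| Setting | Input | Allowed centers | $z$ | $\beta$ |
|---|---|---|---|---|
| Euclidean $k$-means | points of $\mathbb R^D$ | all of $\mathbb R^D$ | 2 | 1 |
| Metric $k$-means | any metric | input points | 2 | 4 |
| Metric $k$-median | any metric | input points | 1 | 2 |

Points may coincide. For $Z\subseteq[n]$, let $\mathrm{cost}(Z)=\min_c\sum_{x\in Z}d(x,c)^z$, the minimum being over allowed centers. In the Euclidean setting,
$$\mathrm{cost}(Z)=\frac1{2|Z|}\sum_{x,y\in Z}d(x,y)^2.\tag{2}$$
Let $\Phi_p(Z)=\sum_{x,y\in Z}d(x,y)^p$. Both sums are over ordered pairs. We extend cost and $\Phi_p$ to collections of disjoint sets by adding. $\mathrm{OPT}_k$ is the least cost of a partition into at most $k$ parts.

Fix an ordering of the partitions of $[n]$, used only to break ties. For $1\le K\le n$, let $f_{K,p}(d)$ be the first minimizer of $\Phi_p$ among partitions into exactly $K$ parts. Splitting a part never increases $\Phi_p$, so $f_{K,p}(d)$ is also optimal among partitions into at most $K$ parts.

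## 2 An Axiomatic Result

Given a partition $\mathcal P$, call $d'$ a *$\mathcal P$-consistent transformation* of $d$ if $d'\le d$ on pairs inside a part and $d'\ge d$ on all other pairs.

**Axiom 2.1 (Scale Invariance).** $f(\alpha d)=f(d)$ for all $\alpha>0$.

**Axiom 2.2 ($K$-Richness).** Every partition into $K$ parts equals $f(d)$ for some $d$.

**Axiom 2.3 (Consistency).** If $d'$ is an $f(d)$-consistent transformation of $d$, then $f(d')=f(d)$.

*Refined consistency* [5] requires this equality only when $f(d')$ and $f(d)$ have equally many parts. The *elbow rule* of [5] chooses the $K\in\{2,\dots,n-1\}$ that maximizes the ratio of the optimal objective values for $K-1$ and $K$ parts. We take the smallest maximizer, and we apply this rule only when distinct points have positive dissimilarity, so that the ratios are defined. A cost function is *admissible* if minimizing it at its elbow is scale invariant, satisfies refined consistency, and can produce every partition with between 2 and $n-1$ parts.

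**Proposition 2.4.** *Let $p>0$.*

1. *The function $f_{K,p}$ satisfies Axioms 2.1–2.3.*
2. *For any scale-invariant choice $K(d)$, the function $d\mapsto f_{K(d),p}(d)$ is scale invariant and satisfies refined consistency.*
3. *The cost function $\Phi_p$ is admissible.*

*Proof.* Scale invariance is clear. Let $\mathcal P=f_{K,p}(d)$ and let $\mathcal Q$ be another partition into $K$ parts. In $\Phi_p(\mathcal P)-\Phi_p(\mathcal Q)$, pairs joined by both partitions cancel. Pairs joined only by $\mathcal P$ have a plus sign, and pairs joined only by $\mathcal Q$ have a minus sign. A $\mathcal P$-consistent transformation therefore cannot increase this difference, and $\mathcal P$ remains the first minimizer. This proves consistency, and item 2 follows.

Given $\mathcal Q$ with $K$ parts, let $d$ be 1 inside parts and $B$ across parts. For large $B$ we have $f_{K,p}(d)=\mathcal Q$. The optimal value for $j$ parts lies in $[B^p,n^2B^p]$ if $j<K$, and in $[1,n^2]$ if $K\le j<n$. So for $2\le K<n$ and large $B$, the elbow is at $K$. ∎

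The guarantees below hold for every $K$ in the stated range. They therefore apply however $K$ is chosen, provided the choice falls in that range.

## 3 Consistent Functions with Near-Optimal Cost

Throughout this section we work in one of the three settings and take $p=2z$. Put $\Psi=\Phi_p/4$ in the Euclidean setting and $\Psi=\Phi_p$ in the other two.

### 3.1 Power Sums and Center-Based Costs

By averaging, every nonempty set $Z$ contains a point $c_Z$ with
$$\sum_{x\in Z}d(x,c_Z)^{2z}\le\frac{\Phi_p(Z)}{|Z|}\le\frac{4\Psi(Z)}{|Z|}.\tag{3}$$
The Cauchy–Schwarz inequality gives $\mathrm{cost}(Z)\le\sqrt{\Psi(Z)}$. In the metric settings this follows from the first inequality of (3), and in the Euclidean setting from (2). Hence any collection $\mathcal A$ of $b$ disjoint sets satisfies
$$\mathrm{cost}(\mathcal A)\le\sqrt{b\,\Psi(\mathcal A)}.\tag{4}$$
To use (4) we need partitions with small $\Psi$. We build them from pieces that split well.

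**Definition 3.1.** A set $U$ *has weight* $w\ge0$ if, for every positive multiple $M$ of 4, it has a partition into at most $M$ parts with $\Psi\le w^2/M$.

**Lemma 3.2.** *Let $o$ be an allowed center.*

* *(a) Every set $U$ has weight $4\big(|U|\sum_{x\in U}d(x,o)^{2z}\big)^{1/2}$.*
* *(b) If all points of $U$ are within distance $R$ of $o$, then $U$ has weight $\beta|U|R^z$.*
* *(c) Consider at most $J$ disjoint sets whose weights sum to at most $W$. For every integer $b>4J$, their union has a partition into at most $b$ parts with $\Psi\le W^2/(b-4J)$.*

The proof is in Appendix A. The delicate point is the constant $\beta=1$ in the Euclidean case of (b), which a uniformly random split does not achieve.

**Proposition 3.3.** *Let $K\le n$, $L=K/k\ge48$ and $N=n/k$. Then $\mathcal P=f_{K,2z}(d)$ satisfies*
$$\Psi(\mathcal P)\le128\,N^{16/L}\,\frac{\mathrm{OPT}_k^2}{K}\qquad\text{and}\qquad\mathrm{cost}(\mathcal P)\le12\,N^{8/L}\,\mathrm{OPT}_k .$$

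*Proof.* Let $O$ be an optimal set of at most $k$ centers and let $\rho(x)=d(x,O)^z$. Put $\ell=\lfloor L/8\rfloor-2\ge L/16$ and $\lambda=N^{1/\ell}$.

Fewer than $k$ points have $\rho(x)>\mathrm{OPT}_k/k$. Make each of them a piece, of weight 0. Assign every other point to its nearest center. Divide the points of each center into an inner piece, where $\rho\le\mathrm{OPT}_k/n$, and $\ell$ shells, where
$$\lambda^{i-1}\,\mathrm{OPT}_k/n<\rho\le\lambda^{i}\,\mathrm{OPT}_k/n\qquad(1\le i\le\ell).$$

By Lemma 3.2(a), the inner pieces have total weight at most $4\,\mathrm{OPT}_k$. A shell $U$ satisfies $|U|\sum_U\rho^2\le\lambda(\sum_U\rho)^2$, so it has weight $4\sqrt\lambda\sum_U\rho$. There are thus at most $k(\ell+2)\le K/8$ pieces, of total weight at most $8\sqrt\lambda\,\mathrm{OPT}_k$. Lemma 3.2(c) with $b=K$ gives the first bound, and (4) gives the second. ∎

### 3.2 Near-Optimality

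Proposition 3.3 gives a large constant factor with $k\log N$ clusters. We now reduce the factor and the number of clusters together.

**Theorem 3.4.** *There is an absolute constant $c_0$ with the following property. Let $K\le n$, and suppose that $L=K/k$ satisfies $L\ge48$ and $L\ln L\ge32\ln(n/k)$. Then in each of the three settings, on every input,*
$$\mathrm{cost}\big(f_{K,2z}(d)\big)\le\big(\beta+c_0L^{-1/9}\big)\,\mathrm{OPT}_k .$$

For $N=n/k\ge16$, both conditions on $L$ hold when $L\ge64\ln N/\ln\ln N$. Theorem 3.4 therefore gives the upper bound in (1) for $C\le\max\{144,\ln N\}$, and Proposition 3.3 gives it for larger $C$. (If the required $K$ exceeds $n$, take $K=n$, which has cost zero.)

In this range, applying (4) to the whole partition can lose an unbounded factor. We instead bound directly the cost of each part that is close to at most one optimal center at its own scale. The remaining parts occur at few locations and scales, and we use their optimality as a partition of their own union.

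*Proof.* Let $\mathcal P=f_{K,2z}(d)$. If $\mathrm{OPT}_k=0$, Proposition 3.3 applies. Otherwise, rescale so that $\mathrm{OPT}_k=K$. The hypothesis gives $N^{16/L}\le\sqrt L$, so
$$\Psi(\mathcal P)\le128\sqrt L\,K.\tag{5}$$

**Scales.** The *scale* $r_Z$ of a part $Z$ is the power of two, with positive, zero or negative exponent, such that $1\le|Z|\,r_Z^z<2^z$. A point $x\in Z$ is *far* if $d(x,c_Z)>Lr_Z$, and *near* otherwise. For a far point put
$$e(x)=\frac{d(x,c_Z)^{2z}}{(Lr_Z)^z}\ \ge\ d(x,c_Z)^z .$$
By (3) and (5),
$$E:=\sum_{x\text{ far}}e(x)\le\frac{4\Psi(\mathcal P)}{L}\le\frac{512K}{\sqrt L}.\tag{6}$$

Let $O$ be an optimal set of at most $k$ centers. For $x\in Z$ put $\sigma(x)=(d(x,O)+r_Z/L)^z$. Since $\sum_Z|Z|r_Z^z\le4K$, Minkowski's inequality gives
$$\sum_x\sigma(x)\le(1+4/L)^2K.\tag{7}$$

**Nets of centers.** Order $O$ as $o_1,o_2,\dots$, so that each $o_i$ is a remaining center farthest from its predecessors. Let $\delta_i$ be this distance, with $\delta_1=\infty$. For a power of two $r$, let
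$$O_r=\{o_i:\delta_i>r/L\}.$$
Every center is within $r/L$ of $O_r$. For $x\in Z$, let $o(x)$ be a point of $O_{r_Z}$ nearest to $x$, and write $o_Z=o(c_Z)$. Then
$$\max\{d(x,o(x)),\ r_Z/L\}^z\le\sigma(x).\tag{8}$$
A pair $(o,r)$ with $o\in O_r$ is *crowded* if another point of $O_r$ lies within $6Lr$ of $o$.

**Claim 3.5.** *There are $O(k\log L)$ crowded pairs.*

The claim is proved in Appendix A. Call a part $Z$ *ambiguous* if $d(c_Z,o_Z)\le2Lr_Z$ and $(o_Z,r_Z)$ is crowded. Whenever $d(c_Z,o_Z)\le2Lr_Z$, the triangle inequality gives
$$\begin{aligned}&d(x,o(x))\le d(x,o_Z)\le3Lr_Z\ \text{ and }\ d(o(x),o_Z)\le6Lr_Z&&\text{for near }x\in Z,\\&d(x,o_Z)\le3\,d(x,c_Z)&&\text{for far }x\in Z.\end{aligned}\tag{9}$$

**Claim 3.6.** *If $Z$ is not ambiguous, then*
$$\mathrm{cost}(Z)\le\sum_{x\in Z\text{ near}}\sigma(x)+9\sum_{x\in Z\text{ far}}e(x).$$

To see this, suppose first that $d(c_Z,o_Z)>2Lr_Z$, and use $c_Z$ as the center. A near point has $d(x,c_Z)\le Lr_Z\le d(x,o(x))$, so it pays at most $\sigma(x)$ by (8). A far point pays at most $e(x)$.

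Otherwise $(o_Z,r_Z)$ is not crowded, and we use $o_Z$ as the center. By (9), every near point has $o(x)=o_Z$ and so pays at most $\sigma(x)$. Every far point pays at most $3^ze(x)$. This proves the claim.

**The ambiguous parts.** Let $\mathcal A$ be the collection of ambiguous parts, let $b=|\mathcal A|$, and let $V$ be their union. Put $\eta=L^{-1/8}$.

**Claim 3.7.** *For some integer $J=\Theta(k\log^2L/\eta)$, the set $V$ can be divided into at most $J$ pieces of total weight at most*
$$W:=\beta(1+\eta)^2\sum_{x\in V}\sigma(x)+36E .$$

Group the near points $x\in Z\in\mathcal A$ by the pair $(o(x),r_Z)$. This pair is crowded: by (9), either $o(x)=o_Z$, or $o_Z$ is another net point within $6Lr_Z$. The group of $(o,r)$ lies within $3Lr$ of $o$. Cut it at the radii $(1+\eta)^ir/L$, $i\ge0$, into one ball and $O(\log L/\eta)$ shells. By (8), the outer radius $R$ of the piece containing $x$ satisfies $R^z\le(1+\eta)^2\sigma(x)$. Lemma 3.2(b) bounds the total weight of these pieces by the first term of $W$.

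Group the far points $x\in Z\in\mathcal A$ by the crowded pair $(o_Z,r_Z)$, and make each group one piece. For the piece $U$ of $(o,r)$, let $S=\sum_{x\in U}d(x,c_{Z(x)})^{2z}$, where $Z(x)$ is the part containing $x$. All points of $U$ are far, so $|U|\le S/(Lr)^{2z}$. By (9), $\sum_Ud(x,o)^{2z}\le81S$. Lemma 3.2(a) shows that $U$ has weight
$$36\,S/(Lr)^z=36\sum_{x\in U}e(x).$$
Claim 3.5 bounds the number of pieces, and Claim 3.7 follows.

We now distinguish two cases. Suppose first that $b\ge8J/\eta$. The collection $\mathcal A$ minimizes $\Psi$ among partitions of $V$ into at most $b$ parts, since a better one could be substituted into $\mathcal P$. Lemma 3.2(c) gives
$$\Psi(\mathcal A)\le\frac{W^2}{b-4J}\le\frac{(1+\eta)W^2}{b},$$
and (4) gives $\mathrm{cost}(\mathcal A)\le(1+\eta)W$.

Suppose instead that $b<8J/\eta$. Then $b=O(KL^{-3/4}\log^2L)$, so (4) and (5) give
$$\mathrm{cost}(\mathcal A)\le\sqrt{b\,\Psi(\mathcal P)}=O(KL^{-1/8}\log L).$$

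In both cases, adding the bound of Claim 3.6 for the other parts yields
$$\mathrm{cost}(\mathcal P)\le\beta(1+\eta)^3\sum_x\sigma(x)+O(E)+O(KL^{-1/8}\log L).$$
By (6) and (7), this is at most $(\beta+O(L^{-1/8}\log L))K$, which proves the theorem. ∎

## 4 Inapproximability

We show that neither the exponent nor the number of clusters can be improved within power sums. Both results are for Euclidean $k$-means.

**Theorem 4.1.** *Fix $p>0$ with $p\ne4$, and fix $C\ge1$. If $\mathrm{cost}(f_{K,p}(d))\le C\cdot\mathrm{OPT}_3$ on every Euclidean input of $n$ points, then $K=\Omega(n^{1-\min\{p/4,\,4/p\}})$.*

Minimizing $\Phi_p$ over any fixed family of partitions is scale invariant and consistent, by the proof of Proposition 2.4. The next theorem covers all such rules, for instance those that prescribe or cap the cluster sizes. Both the family and the exponent may depend on $n$ and $k$.

**Theorem 4.2.** *Let $k\ge2$, $N=n/k\ge16$, $C\ge1$ and $p>0$. Let $\mathcal R$ be a family of partitions of $[n]$, each with at most $K$ parts. Suppose that on every Euclidean input, some minimizer of $\Phi_p$ over $\mathcal R$ has cost at most $C\cdot\mathrm{OPT}_k$. Then, for an absolute constant $c_1>0$,*
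$$K\ge c_1\,\frac{k\ln N}{\ln(C\ln N)} .$$

All inputs in the two proofs are ultrametrics, possibly with coincident points. These are Euclidean. Indeed, $d^2$ is a nonnegative combination of indicators of being separated by a partition, and each such indicator is a squared Euclidean distance. In this section we sum $\Phi_p$ over unordered pairs, which does not change its minimizers.

### 4.1 Proof of Theorem 4.1

An input with three distinct locations forces $K\ge3$. We may assume that $n$ is large and $K\le n/4$.

**Case $p<4$.** Take $s=n-2$ points at mutual distance 1. Very far from them, take two points at distance $\Delta$ from each other, where $\Delta^p=(s/3K)^2$.

If those two points are separated, the other $s$ points occupy $K-2$ parts. Halving the largest of these parts saves at least $(s/K)^2/8>\Delta^p$. So the minimizer joins the two points, and its cost is at least $\Delta^2/2$. Since $\mathrm{OPT}_3\le s/2$, we get $(s/3K)^{4/p}\le Cs$, which is the claimed bound.

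**Case $p>4$.** Take $K-1$ points, each at distance $R=n^{2/p}$ from all others. Divide the remaining points evenly between two locations at distance 1.

Joining the two locations contributes at most $n^2/4<R^p$. So the minimizer joins them and leaves the $K-1$ points as singletons. Its cost is $\Omega(n)$, while $\mathrm{OPT}_3\le KR^2/2$. Hence $K=\Omega(n^{1-4/p})$. ∎

The second input, with $R=2$, also shows that single linkage needs $\Omega(n)$ clusters for a constant factor.

### 4.2 Proof of Theorem 4.2

We plant temporary clusters to force parts of a chosen size. We then spread their points out, so that putting them back into large parts is expensive for $\Phi_p$. Repeating this accumulates parts of many different sizes.

An input with $k$ distinct locations shows that $K\ge k$. Let $g=\lfloor k/2\rfloor$, and divide $[n]$ into $g$ *groups* with sizes between $N$ and $4N$. Put
$$t=\lfloor\log_2N\rfloor,\qquad H=8Ct^2,\qquad T=16H^2t^4 .$$
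Let $\lambda$ be the least power of two exceeding $34Tt$, and let $J=\lfloor t/\log_2\lambda\rfloor$. Since $\log\lambda=O(\ln(C\ln N))$, it suffices to show that $K\ge gJ/4$ when $J\ge1$.

**States.** A state consists of radii $r_x\ge0$, a partition $\mathcal P\in\mathcal R$ in which no part meets two groups, and a set of *live* groups. Its potential is
$$F=\sum_{\substack{\{x,y\}\text{ in one part of }\mathcal P\\x\ne y}}\max\{r_x,r_y\}^p .$$
For a power of two $a\le2^t$, the state is *$a$-ready* if every live group contains a set $A$ of $a$ points that all lie in parts of size at most $8a$. Every state is $2^t$-ready, because group sizes lie between $2^t$ and $8\cdot2^t$.

Initially all radii are zero, all groups are live, and $F=0$. A suitable $\mathcal P$ comes from applying the hypothesis to the input that places each group at a location of its own. We use two operations on an $a$-ready state.

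**Marking at $a$.** In each live group, replace $r_x$ by $\max\{r_x,a^{-2/p}\}$ for all $x\in A$. This increases $F$ by at most $8g$. It increases $\sum_xr_x^2$ by at most $g\,a^{1-4/p}$.

**Halving at $a$.** Choose $\mu>0$ with $\sum_xr_x^2\le g\mu$, and put $\Delta^2=H\mu/a$. For distinct $x,y$ in one group, define
$$d(x,y)=\begin{cases}\max\{r_x,r_y,\Delta\}&\text{if the group is live and exactly one of }x,y\text{ is in }A,\\ \max\{r_x,r_y\}&\text{otherwise.}\end{cases}$$
Put different groups at a common, very large distance. This is an ultrametric. Separating the groups and the sets $A$ uses at most $2g\le k$ parts, so (2) gives $\mathrm{OPT}_k\le\sum_xr_x^2\le g\mu$.

Replace $\mathcal P$ by a minimizer $\mathcal P'\in\mathcal R$ of cost at most $Cg\mu$, keeping the radii. No part of $\mathcal P'$ meets two groups, as they are very far apart. Since $\mathcal P\in\mathcal R$, the new potential is at most
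$$\Phi_p(\mathcal P')\le\Phi_p(\mathcal P)\le F+8ga^2\Delta^p.\tag{10}$$

A live group dies if more than half of its set $A$ lies in parts of $\mathcal P'$ of size greater than $2a$. By (2), such a part $Z$ costs at least $|Z\cap A|\Delta^2/2$. A dying group thus costs at least $a\Delta^2/4=H\mu/4$, so at most $4Cg/H$ groups die. The new state is $(a/2)$-ready.

**The schedule.** We mark once at each size $a_i=\lambda^i$, for $1\le i\le J$.

* If $p\le4$, halve repeatedly from $2^t$ until the state is $a_1$-ready, and mark at each $a_i$ on reaching it.
* If $p>4$, then for $i=1,\dots,J$ in turn, restart the halving from $2^t$, continue until the state is $a_i$-ready, and mark at $a_i$.

There are at most $t^2$ halvings, so at most $g/2$ groups die.

We claim that each halving can be made to increase $F$ by at most $8g(Ht)^2$. Before the first marking, $\mu$ may be taken arbitrarily small. Afterwards, let $a_*$ be the most recently marked size. In both schedules $a_*$ maximizes $a^{1-4/p}$ among the sizes marked so far, so we may take $\mu=t\,a_*^{1-4/p}$. Then
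$$a^2\Delta^p=(Ht)^{p/2}\,(a_*/a)^{p/2-2}.$$
If $p\le4$, then $a\le a_*$, and this is at most $(Ht)^2$. If $p>4$, then $a\ge\lambda a_*\ge Ht\,a_*$, and it is again at most $(Ht)^2$. The claim follows from (10).

**Counting parts.** At the end, $F\le g(8H^2t^4+8t)\le gT$. So at least $g/4$ live groups contribute at most $4T$ each to $F$. Fix such a group, and suppose that it has fewer than $J\le t$ parts.

Let $A_i$ be the set marked in this group at size $a_i$, and let $s(x)$ be the size of the final part containing $x$. Radii never decrease, so
$$\tfrac12\sum_{x\in A_i}a_i^{-2}\,(s(x)-1)\le4T .$$
Hence at least $a_i/2$ points of $A_i$ lie in parts of size at most $17Ta_i$. One of these parts has at least $a_i/(2t)$ points. The $J$ intervals $[a_i/(2t),\,17Ta_i]$ are disjoint because $\lambda>34Tt$, and each contains the size of a part. This contradicts the assumption of fewer than $J$ parts.

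Each of these groups therefore has at least $J$ parts, and $K\ge gJ/4$. ∎

## A Missing Proofs

*Proof of Lemma 3.2.* Give each point of $U$ an independent uniform label in $[M]$. The expected value of $\Psi$ is then $\Psi(U)/M$, so $U$ has weight $\sqrt{\Psi(U)}$.

(a) We have $d(x,y)^{2z}\le8\,(d(x,o)^{2z}+d(y,o)^{2z})$. Summing gives $\Psi(U)\le16|U|\sum_Ud(x,o)^{2z}$.

(b) In the metric settings, $\Psi(U)\le|U|^2(2R)^{2z}$, which suffices.

In the Euclidean setting, assume $R>0$. Give each $x\in U$ a new coordinate direction $\mathbf e_x$, and form the unit vector
$$v_x=\frac1R\Big(x-o,\ \sqrt{R^2-\|x-o\|^2}\;\mathbf e_x\Big).$$
With $t_{xy}=\langle v_x,v_y\rangle$, we have $d(x,y)^2\le2R^2(1-t_{xy})$.

Draw two independent standard Gaussian vectors. Label $x$ by the signs of their inner products with $v_x$, together with an independent uniform element of $[M/4]$. A random hyperplane leaves $v_x$ and $v_y$ on the same side with probability $(1+\alpha(t_{xy}))/2$, where $\alpha(t)=\frac2\pi\arcsin t$ [9]. Distinct points thus share a label with probability $(1+\alpha(t_{xy}))^2/M$, and
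$$\mathbb E\,\Psi\le\frac{R^4}{M}\sum_{x,y\in U}h(t_{xy})^2,\qquad h(t)=(1-t)(1+\alpha(t)).$$

Put $u=1-2/\pi$. The power series of $\alpha$ is odd, has nonnegative coefficients summing to 1, and begins with $(1-u)t$. So on $[-1,1]$ we have $\alpha(t)\le(1-u)t+ut^2$ and $t\,\alpha(t)\ge(1-u)t^2$. Therefore
$$0\le h(t)\le1-s,\qquad\text{where }s=ut+(1-2u)t^2\text{ satisfies }|s|\le(1-u)|t| .$$
Since $(1-u)^2<0.41$ and $2(1-2u)>0.54$, squaring gives
$$h(t)^2\le1-2ut-\big(2(1-2u)-(1-u)^2\big)t^2\le1-2ut .$$
Finally, $\sum_{x,y}t_{xy}=\|\sum_xv_x\|^2\ge0$. Hence $\mathbb E\,\Psi\le|U|^2R^4/M$, as required.

(c) Let the weights be $w_j$. If $W=0$, give each set four parts. Otherwise, give set $j$ the least positive multiple $M_j$ of 4 that is at least $(b-4J)w_j/W$. Then $\sum_jM_j\le b$ and $\sum_jw_j^2/M_j\le W^2/(b-4J)$. ∎

*Proof of Claim 3.5.* Fix $r$. Call $o_i\in O_r$ *early* if $\delta_i>12Lr$, and *late* otherwise. Early points are more than $12Lr$ apart. So a crowded early point has a late point within $6Lr$, and each late point is within $6Lr$ of at most one early point. The number of crowded pairs at scale $r$ is therefore at most twice the number of late points.

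The center $o_i$ is late only when $\delta_i/(12L)\le r<L\delta_i$. This holds for at most $1+\log_2(12L^2)$ powers of two. Summing over the centers proves the claim. ∎

## B Applications: Light Tails and Exactly k Clusters

Both applications are for Euclidean $k$-means.

**Clusters with light tails.** Say that a set has *kurtosis at most $\kappa$* if two independent uniform points $x,y$ of it satisfy $\mathbb E\,d(x,y)^4\le\kappa\,(\mathbb E\,d(x,y)^2)^2$. The corresponding ratio for a Gaussian distribution is at most 3, whatever its covariance.

**Proposition B.1.** *Let $\mathcal Q$ be a partition into $k$ parts, each of kurtosis at most $\kappa$. For $k\le K\le n$,*
$$\mathrm{cost}(f_{K,4}(d))\le\sqrt{\frac{\kappa K}{K-k+1}}\ \mathrm{cost}(\mathcal Q).$$
*In particular, $K=2k$ gives the factor $\sqrt{2\kappa}$, with no assumption on sizes or separation.*

*Proof.* By (2), each $Z\in\mathcal Q$ satisfies $\Psi(Z)\le\kappa\,\mathrm{cost}(Z)^2$. If $\mathrm{cost}(\mathcal Q)=0$, we are done by (4). Otherwise put $M=K-k+1$, and split $Z$ uniformly at random into
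$$\max\{1,\ \lceil M\,\mathrm{cost}(Z)/\mathrm{cost}(\mathcal Q)\rceil\}$$
parts. This uses fewer than $M+k$ parts, hence at most $K$. The expected value of $\Psi$ is at most $\kappa\,\mathrm{cost}(\mathcal Q)^2/M$. Now apply (4). ∎

**Merging down to $k$ clusters.** The refined axiom lets the number of parts depend on the input. If we stop where the cost curve flattens, a near-optimal $k$-clustering can be assembled from whole parts. The axioms are claimed for the partition before merging only.

**Proposition B.2.** *For $k\ge1$ and $0<\varepsilon\le1$, there is a deterministic, scale-invariant function satisfying refined consistency with the following properties. It outputs at most $(kL)^{\lceil1/\varepsilon^2\rceil}$ parts, where $L=O(\varepsilon^{-18}+\log n/\log\log n)$. On every Euclidean input, these parts can be merged into at most $k$ clusters of total cost at most $(1+12\varepsilon)\,\mathrm{OPT}_k$.*

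*Proof.* Put $\delta=\varepsilon^2$. Take an integer $L\ge48$ with $L\ln L\ge32\ln n$ and $c_0L^{-1/9}\le\delta$. Let $K_j=\min\{n,(kL)^j\}$ and $\mathcal P_j=f_{K_j,4}(d)$. Let $\gamma_j$ be the cost of $\mathcal P_j$, defined by (2) for every dissimilarity.

Output $\mathcal P_j$ for the first $j\ge1$ with $\gamma_{j+1}\ge\gamma_j-\delta\gamma_1$. Then $j\le\lceil1/\delta\rceil$ and $\gamma_j\le\gamma_1$. The axioms follow from Proposition 2.4.

Now let the input be Euclidean. By Theorem 3.4, $\gamma_1\le2\,\mathrm{OPT}_k$ and $\gamma_{j+1}\le(1+\delta)\,\mathrm{OPT}_{kK_j}$. (A partition into $n$ parts has cost zero, so these bounds also hold when the cap $n$ is reached.) Let $\mathcal Q$ be the common refinement of $\mathcal P_j$ and an optimal $k$-clustering. It has at most $kK_j$ parts, so
$$\mathrm{cost}(\mathcal Q)\ge\frac{\gamma_{j+1}}{1+\delta}\ge\gamma_j-2\delta\gamma_1\ge\gamma_j-4\delta\,\mathrm{OPT}_k .$$

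Let $a(x)$, $b(x)$ and $o(x)$ be the centroids of the parts containing $x$ in $\mathcal P_j$, in $\mathcal Q$ and in the optimal clustering. By Pythagoras,
$$\sum_x\|a(x)-b(x)\|^2=\gamma_j-\mathrm{cost}(\mathcal Q)\le4\delta\,\mathrm{OPT}_k,\qquad\sum_x\|b(x)-o(x)\|^2=\mathrm{OPT}_k-\mathrm{cost}(\mathcal Q).$$
Assign each part of $\mathcal P_j$ to the optimal center nearest its centroid. The resulting cost is at most
$$\gamma_j+\sum_x\|a(x)-o(x)\|^2\le\mathrm{cost}(\mathcal Q)+4\delta\,\mathrm{OPT}_k+\Big(\sqrt{\mathrm{OPT}_k-\mathrm{cost}(\mathcal Q)}+2\sqrt{\delta\,\mathrm{OPT}_k}\Big)^2 .$$
This is at most $(1+4\varepsilon+8\varepsilon^2)\,\mathrm{OPT}_k\le(1+12\varepsilon)\,\mathrm{OPT}_k$. ∎
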